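\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,natbib,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\n}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Learning Two-layer Neural Networks with Smooth Activations,\\ Arbitrary Inputs and Input-Dependent Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a two-layer network
$$y=A\sigma(Wx+b)+\xi$$
whose output matrix $A$ has full column rank can be learned in quasi-polynomial time under every bounded input distribution. The activation can be ReLU, sigmoid, tanh, SiLU, GELU, or a gated unit such as SwiGLU. The width, the weights and the condition number of $A$ can be polynomially large, and the noise only needs to have mean zero given $x$. Earlier guarantees for arbitrary inputs were exponential in the width or in the norm of the weights. For ReLU, the number of hidden units can also exceed the rank of $A$ by any constant.

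The algorithm takes stochastic gradient steps on the squared loss and appends one residual layer per step. It works because a predictor must be nearly optimal once its residual is uncorrelated with polylogarithmic-degree polynomials in the input \emph{and in its own prediction}. The same fact rules out bad stationary points for a continuous-depth residual network.
\end{abstract}

\section{Introduction}

Provable algorithms for learning neural networks usually need a model of the input, most often a Gaussian. \citet{ge} found that much less is needed when the network has many outputs. They recover a two-layer ReLU network with at least as many outputs as hidden units, in polynomial time, from any symmetric input distribution that satisfies a rank condition.

Their main tool, the pure neuron detector, is a moment identity that holds when a combination of outputs isolates one hidden unit. The identity uses the symmetry of the input and the exact shape of the bias-free ReLU. It is quadratic in the label, so it also uses independence of the noise from the input. Ge et al.\ asked whether one can handle biases, more general inputs, and fewer outputs than hidden units. They also asked what the existence of an efficient algorithm implies for the landscape of the standard loss.

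In this paper we take up all four questions. We consider data generated as
\begin{equation}\label{eq:intro}
y=A\sigma(Wx+b)+\xi,\qquad \E[\xi\mid x]=0,
\end{equation}
where $x\in\R^d$, $W\in\R^{k\times d}$ and $A\in\R^{m\times k}$. We assume only norm bounds on the input and on the first layer. The noise may depend on $x$, as it does when $y$ is a count or a sampled class label. The activation need not be piecewise linear or monotone. In this generality the parameters are not identifiable, so the goal is to predict $\E[y\mid x]$.

\subsection{Our Results}

Let $B$ bound the width, the number of outputs, the norms of the weights, and the inverse of the smallest nonzero singular value of $A$.

\begin{theorem}[informal]\label{thm:inf1}
Suppose $A$ has full column rank and $\sigma$ is any activation in Table~\ref{tab:units}. Under every input distribution on the unit ball, Algorithm~\ref{alg:main} reaches squared error $\eps$ with $\exp(O(\log^c(B/\eps)))$ samples and in time $d\cdot\exp(O(\log^c(B/\eps)))$. Here $c=2$ for ReLU and $c=8$ for the smooth activations.
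\end{theorem}

The algorithm is the same for every activation and never estimates $A$ or $W$. It runs in quasi-polynomial time when $B/\eps=\mathrm{poly}(d)$, and in polynomial time when $B/\eps\le\exp((\log d)^{1/c})$. For ReLU we can also go past the condition $m\ge k$.

\begin{theorem}[informal]\label{thm:inf2}
For ReLU networks with $\mathrm{rank}(A)=k-r$, the same guarantee holds with an exponent $c$ that depends only on $r$.
\end{theorem}

Both theorems come from a property of the squared loss.

\begin{theorem}[informal]\label{thm:inf3}
In either setting, take any predictor with excess loss at least $\eps$ and append a residual block with polynomial features and zero weights. The gradient with respect to this block has norm at least $\exp(-O(\log^c(B/\eps)))$. For ReLU and full rank, $c=2$ cannot be improved. Consequently, for a continuous-depth residual network of quasi-polynomial width with small weight decay, every stationary point that is no worse than the zero initialization is nearly optimal.
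\end{theorem}

Unlike Ge et al., we do not obtain polynomial time in general, and our predictor is not a two-layer network. A polynomial bound in Theorem~\ref{thm:inf2} would settle a well-known problem. Indeed, for nonzero $u,v$,
$$2\cdot\mathbf 1[u>0,v>0]=\mathbf 1[u>0]+\mathbf 1[v>0]-\mathbf 1[uv<0].$$
So an intersection of two halfspaces with a margin is a combination of six ReLUs of quadratic features, which is the case $r=5$. No polynomial-time learner for this class is known \citep{ks,dmrt}.

Some restriction on the activation also appears necessary, and monotonicity is not enough. The increasing function $\sigma(t)=t+\cos t$ satisfies $\sigma(x_j)+\sigma(x_j+\pi)-\pi\sigma(0)=2x_j$. With $2d+2$ such units and a unit triangular $A$, one output is $\cos(w^\top x)$ and the rest are known functions. Learning a noisy cosine neuron is hard under lattice assumptions \citep{szb}.

Section~\ref{sec:prelim} defines the model and our main tool, the residual detector. Section~\ref{sec:alg} gives the algorithm and Section~\ref{sec:land} studies the landscape. The detectors are constructed in the appendix.

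\subsection{Related Work}

\paragraph{Networks with many outputs}
Besides \citet{ge}, the closest work is \citet{bjw}. For ReLU networks with full-rank $A$ they give polynomial-time algorithms for Gaussian and symmetric inputs. For $n$ arbitrary noiseless examples their algorithm takes time $n^{O(k)}$. \citet{wang} learn a class of two-layer ReLU residual units by convex programming.

\paragraph{Gaussian input}
Polynomial time is known for non-degenerate ReLU networks with biases \citep{atv} and, recently, for arbitrary positive combinations of ReLUs \citep{zheng,ddwz}. These results need only one output, but they rely on the Gaussian distribution.

\paragraph{General input distributions}
A single monotone neuron is learnable in polynomial time under zero-mean noise \citep{isotron,glmtron}. Kernel methods handle wider networks, in time exponential in a power of the weight norm, and for ReLU also in a power of $1/\eps$ \citep{zlj,gkkt,gk}. For smooth activations they already give quasi-polynomial time when all pre-activations are polylogarithmic, so our contribution there concerns large weights. Without a rank condition the model contains single-output networks with $\omega(1)$ ReLUs. These are not learnable in polynomial time if local pseudorandom generators with arbitrary polynomial stretch exist \citep{dv}.

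\paragraph{Calibration and residual boosting}
Correlating the residual with functions of the current prediction is an established idea. It appears in defensive forecasting \citep{vts}, calibrated least squares \citep{agarwal} and multicalibration \citep{gksz,ghkrs}, and \citet{ggks} use it to learn monotone single-index models. Residual networks have been grown one block at a time by \citet{huang}, \citet{ns} and \citet{daniely}. Our algorithm belongs to this family. What is new is the proof that its weak learning condition holds for~\eqref{eq:intro}.

\paragraph{Rational approximation}
We use the approximation of \citet{newman} in the manner of \citet{brs}, as \citet{ks} did for halfspaces. It gives polynomials with a prescribed sign outside a margin. Regression residuals have no margin, and most of our work goes into removing that requirement.

\section{Preliminaries}\label{sec:prelim}

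We specify the networks, fix a way to measure polynomials, and define the residual detector.

\subsection{Network Model}\label{sec:model}

An activation is a function of at most two variables of the form
\begin{equation}\label{eq:unit}
\sigma(t,s)=(1-\Phi(\tau))\,\ell_0+\Phi(\tau)\,\ell_1 ,
\end{equation}
where $\tau,\ell_0,\ell_1$ are fixed polynomials in $(t,s)$. The \emph{gate} $\Phi$ is the step function $\mathbf 1[\tau>0]$, the logistic function $1/(1+e^{-\tau})$, or the standard normal distribution function. For the step gate we require that $\tau$ divide $\ell_1-\ell_0$, which makes $\sigma$ continuous. We fix any finite list of such activations.

\begin{table}[h]
\centering
\begin{tabular}{lllll}
\toprule
Activation & Gate & $\tau$ & $\ell_0$ & $\ell_1$\\
\midrule
ReLU, squared ReLU, ReGLU & step & $t$ & $0$ & $t,\ t^2,\ st$\\
leaky ReLU & step & $t$ & $\alpha t$ & $t$\\
sigmoid, SiLU, GLU, SwiGLU & logistic & $t$ & $0$ & $1,\ t,\ s,\ st$\\
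tanh & logistic & $2t$ & $-1$ & $1$\\
GELU, GEGLU & normal & $t$ & $0$ & $t,\ st$\\
\bottomrule
\end{tabular}
\caption{Standard activations in the form~\eqref{eq:unit}.}\label{tab:units}
\end{table}

The input has an arbitrary distribution on the unit ball of $\R^d$. The label is $y=f(x)+\xi$, where
$$f(x)=Ah(x),\qquad h_i(x)=\sigma_i(w_i^\top x+b_i,\ v_i^\top x+b_i'),\quad i=1,\dots,k,$$
and each $\sigma_i$ is on the list. We assume $\n{f(x)}\le1$ almost surely, $\E[\xi\mid x]=0$ and $\E\n{\xi}^2\le1$. The \emph{corank} is $r=k-\mathrm{rank}(A)$. The number $B\ge2$ bounds all of
$$k,\quad m,\quad \n{w_i}+|b_i|,\quad \n{v_i}+|b_i'|,\quad \n A,\quad \n{A^+},$$
where $A^+$ is the pseudo-inverse. Other scales of $x$ and $y$ can be absorbed into $B$ and $\eps$.

A \emph{predictor} is a bounded measurable map $F$ from the unit ball to $\R^m$. Its excess loss is
$$\loss(F)=\E\n{f(x)-F(x)}^2=\E\n{y-F(x)}^2-\E\n{\xi}^2 .$$

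\subsection{Notations}

We write $\n\cdot$ for the Euclidean and spectral norms and $\n\cdot_{\rm F}$ for the Frobenius norm. Throughout, $0<\eps\le1/2$. Implied constants depend only on the list of activations and on $r$. Running time counts real arithmetic operations, square roots and exponentials.

For a polynomial $p=\sum_\alpha c_\alpha\zeta^\alpha$ and $M\ge1$, let $\n p_M=\sum_\alpha|c_\alpha|M^{|\alpha|}$. This norm is submultiplicative. On the box $[-M,M]^q$ it bounds $|p|$, and $\deg(p)\n p_M$ bounds each partial derivative. We have $\n p_{\gamma M}\le\gamma^{\deg p}\n p_M$ for $\gamma\ge1$. If $\n{q_j}_B\le M$ for all $j$, then $\n{p(q_1,q_2,\dots)}_B\le\n p_M$.

Let $\phi_n(u)=(u^{\otimes j}/\sqrt{j!})_{0\le j\le n}$, so that $\inner{\phi_\infty(u)}{\phi_\infty(u')}=e^{\inner u{u'}}$. The \emph{residual moments} of a predictor are
$$\Gamma_n(F)=\E\big[(y-F(x))\,\phi_n(x,F(x))^\top\big].$$
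Since $\E[\xi\mid x]=0$, we may replace $y$ by $f(x)$ here. Note that $-2\Gamma_n(F)$ is the gradient at $V=0$ of the squared loss of $F(x)+V\phi_n(x,F(x))$.

\subsection{Residual Detector}

\begin{definition}\label{def:det}
An $\eps$-\emph{detector} for $\sigma:[-B,B]^q\to\R$ is a polynomial $p$ such that
\begin{equation}\label{eq:det}
(\sigma(t)-g)\,p(t,g)\ \ge\ (\sigma(t)-g)^2-\eps\qquad\text{for all }t\in[-B,B]^q,\ g\in\R .
\end{equation}
\end{definition}

Think of $g$ as a guess for $\sigma(t)$. A detector says in which direction the guess should move. It may overstate the distance by any factor, which allows its degree to be exponentially smaller than that of a polynomial approximating $\sigma$. The inequality is pointwise, so it can be averaged over any distribution. Its error is additive, so it can be summed over hidden units.

\section{Our Algorithm}\label{sec:alg}

We first explain how to build a detector for one neuron. Then we combine the detectors of all hidden units and derive the algorithm. The full constructions are in Appendices~\ref{app:gate} and~\ref{app:corank}.

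\subsection{Warm-up: A Single Neuron}\label{sec:warm}

For a ReLU, write $u_0=-g$ and $u_1=t-g$, so that the residual is $R=\max(u_0,u_1)$. If $g\ge0$, then $R\cdot g(t-g)\ge0$, and a quadratic polynomial already points the right way. But a learner that does not know $A$ cannot keep its guesses for the hidden units nonnegative. We handle general $g$ with three polynomials.

\paragraph{A linear test} Since $R$ lies between $u_0$ and $u_1$, we have $(R-u_0)(R-u_1)\le0$, that is,
\begin{equation}\label{eq:linear}
R\,(u_0+u_1)\ \ge\ R^2+u_0u_1 .
\end{equation}
So $u_0+u_1$ is a detector wherever $u_0u_1$ is small. It is also one wherever $R$ is small.

\paragraph{A sign polynomial} Newman's construction gives a polynomial $S$ of degree $O(\log(B/\delta))$ that has the sign of $R$ when $|R|\ge\delta$. This alone is not enough. Where $|R|<\delta$, it can have the wrong sign and quasi-polynomial magnitude, and a good predictor has most of its mass there.

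\paragraph{A separator} The polynomial $H=(u_0u_1/\kappa)^2$, for a small $\kappa$, vanishes on the graph $R=0$ and is at least $1$ where the linear test fails. Multiplying $S$ by a high power of $H$ suppresses its mistakes. The detector is $u_0+u_1$ plus a multiple of $H^aS$.

\medskip
For a smooth gate, put $u_j=\ell_j-g$. Inequality~\eqref{eq:linear} still holds, but the graph is now transcendental. A Taylor expansion of its equation is accurate only for small $|\tau|$ and grows quickly elsewhere. The key observation is that for large $|\tau|$ the graph is exponentially close to its asymptotes $u_0=0$ and $u_1=0$. On the graph, the decay of $(u_0u_1)^3$ cancels the growth of the Taylor error at every $\tau$. This gives a separator of logarithmic degree.

\begin{lemma}\label{lem:gate}
Let $L=\log(B/\eps)$. Every activation~\eqref{eq:unit} has an $\eps$-detector $p$ with $\deg p=O(L^{c-1})$ and $\log\n p_B=O(L^c)$. Here $c=2$ for the step gate and $c=8$ for the logistic and normal gates.
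\end{lemma}

\subsection{Learning Two-layer Networks}

When $A$ has full column rank, the rows of $A^+$ turn the output into pure neurons, as in \citet{ge}. We will not need to find these rows. When the corank is $r$, a combination of outputs can still isolate $r+1$ neurons, and for this we use a second detector.

\begin{lemma}\label{lem:sum}
For every $r$ there is a constant $c=c(r)$ for which the conclusion of Lemma~\ref{lem:gate} holds for all functions $\sigma(t)=\sum_{j=0}^r\gamma_j\max(t_j,0)$ with $|\gamma_j|\le1$.
\end{lemma}

From now on we assume one of two cases.
\begin{itemize}
\item[(a)] The corank is $0$. Then $c=2$ if all gates are steps, and $c=8$ otherwise.
\item[(b)] All units are ReLUs and the corank is a constant $r$. Then $c=c(r)$.
\end{itemize}

\begin{theorem}\label{thm:moment}
Let $L=\log(B/\eps)$. There are $n=O(L^{c-1})$ and $1\le\Lambda\le\exp(O(L^c))$ such that, for every network and data distribution as above, every predictor $F$ satisfies
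$$\loss(F)\ \le\ \eps+\Lambda\,\n{\Gamma_n(F)}_{\rm F}.$$
\end{theorem}

\begin{proof}
Consider case (a). Let $z_i^\top$ be the rows of $A^+$ and put $g=A^+F$, so that $h_i-g_i=z_i^\top(f-F)$. Let $\Pi=I-AA^+$. Since $\Pi f=0$, at every $x$ we have
$$\n{f-F}^2=\n{A(h-g)}^2+\n{\Pi F}^2\le B^2\sum_i(h_i-g_i)^2-\inner{f-F}{\Pi F}.$$
Let $p_i$ be an $(\eps/B^3)$-detector for $\sigma_i$, and let $n\ge1$ bound the degrees of the $p_i$. Define
$$P(x,F)=B^2\sum_i z_i\,p_i\big(w_i^\top x+b_i,\ v_i^\top x+b_i',\ z_i^\top F\big)-\Pi F .$$
By~\eqref{eq:det} and $k\le B$,
\begin{equation}\label{eq:pointwise}
\n{f-F}^2\le\eps+\inner{f-F}{P(x,F)} .
\end{equation}

Write $u=(x,F)$. A product of $j\le n$ linear forms $\inner{\omega_1}u\cdots\inner{\omega_j}u$ is the inner product of $\phi_n(u)$ with a vector of norm $\sqrt{j!}\prod_l\n{\omega_l}$. Each argument of $p_i$ is an affine function of $u$ whose linear part and constant have total norm at most $B$. Expanding the monomials gives $P=V\phi_n(u)$ with
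$$\n V_{\rm F}\le B^4\sqrt{n!}\,\max_i\n{p_i}_B+\sqrt m=\exp(O(L^c)).$$
Taking expectations in~\eqref{eq:pointwise} gives $\loss(F)\le\eps+\inner V{\Gamma_n(F)}$, and Cauchy--Schwarz finishes this case.

In case (b), let $A_J$ consist of $k-r$ columns of $A$ that span the largest volume. By Cramer's rule, $A=A_JC$, where all entries of $C$ lie in $[-1,1]$ and the columns indexed by $J$ form the identity. As $\n C\le k$, the smallest singular value of $A_J$ is at least $1/(kB)$. Each coordinate of $Ch$ has the form in Lemma~\ref{lem:sum}. Repeat the argument with $A_J$, $Ch$ and $B^2$ in place of $A$, $h$ and $B$.
\end{proof}

\subsection{Detailed Algorithm and Guarantees}

Algorithm~\ref{alg:main} repeatedly appends a block $V\phi_\infty(x,F(x))$ and takes one stochastic gradient step from $V=0$. Here $\mathrm{Proj}$ is the projection onto the unit ball of $\R^m$.

\begin{algorithm}[h]
\caption{Learning with the Current Prediction as a Feature}\label{alg:main}
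\begin{algorithmic}[1]
\REQUIRE Independent samples $(x_0,y_0),\dots,(x_{T-1},y_{T-1})$ and a step size $\eta$.
\ENSURE A predictor.
\STATE Set $F_0=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Compute $\hat y_t=F_t(x_t)$ and store $(x_t,y_t,\hat y_t)$.
\STATE Define $F_{t+1}(x)=\mathrm{Proj}\big(F_t(x)+\eta\,(y_t-\hat y_t)\,e^{\inner x{x_t}+\inner{F_t(x)}{\hat y_t}}\big)$.
\ENDFOR
\RETURN $F_T$.
\end{algorithmic}
\end{algorithm}

The next statement makes Theorems~\ref{thm:inf1} and~\ref{thm:inf2} precise.

\begin{theorem}\label{thm:alg}
Let $\Lambda$ be given by Theorem~\ref{thm:moment} for accuracy $\eps/4$. Put $\gamma=\eps/(4\Lambda)$, $\eta=\gamma^2/300$ and
$$T=\lceil300/\gamma^4\rceil=\exp(O(\log^c(B/\eps))).$$
Then Algorithm~\ref{alg:main} runs in time $O(T^2(d+m))$ and satisfies $\E\,\loss(F_T)\le\eps$.
\end{theorem}

\begin{proof}
Evaluating $F_t$ at one point takes time $O(t(d+m))$, which gives the running time.

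The projection does not increase the distance to $f(x)$. The kernel in Step 4 is at most $e^2$, and $\E\n{y-F_t(x)}^2\le5$. Condition on $F_t$ and expand the square. A test point is independent of $(x_t,y_t)$, so the cross term factors, and
$$\E[\loss(F_{t+1})\mid F_t]\le\loss(F_t)-2\eta\n{\Gamma_\infty(F_t)}_{\rm F}^2+5e^4\eta^2 .$$
The last term is at most $\eta\gamma^2$.

Let $e_t=\E\,\loss(F_t)$. If $e_t\ge\eps/2$, Theorem~\ref{thm:moment} gives $\E\n{\Gamma_\infty(F_t)}_{\rm F}\ge\gamma$, and Jensen's inequality yields $e_{t+1}\le e_t-\eta\gamma^2$. If $e_t<\eps/2$, then $e_{t+1}\le e_t+\eta\gamma^2\le\eps$. Since $e_0\le1$ and $T\eta\gamma^2\ge1$, the sequence falls to $\eps$ by time $T$ and never exceeds it afterwards.
\end{proof}

\section{Optimization Landscape}\label{sec:land}

Two-layer students have spurious local minima even for Gaussian inputs and one output \citep{ss}. Theorem~\ref{thm:moment} gives a positive result for deep students with all layers trained together.

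Fix $n$ and $\Lambda$ as in that theorem. For a continuous path of matrices $V=(V_s)_{0\le s\le1}$, define a continuous-depth residual network and its objective by
$$\partial_sF_s(x)=V_s\,\phi_n(x,F_s(x)),\quad F_0=0,\qquad
J(V)=\E\n{y-F_1(x)}^2+\lambda\int_0^1\n{V_s}_{\rm F}^2\,ds .$$
Each block has $(d+m)^{O(n)}$ features. The domain of $J$ consists of the $V$ for which the flow exists on $[0,1]$ for all $\n x\le1$. By compactness this set is open and $F_1$ is a predictor. Networks of this kind were studied on finite data sets by \citet{bpv}. Note that $J(0)\le2$.

\begin{theorem}\label{thm:land}
Let $0\le\lambda\le\eps^2/(2\Lambda^2)$. Every stationary point of $J$ with $J(V)\le2$ satisfies $\loss(F_1)\le2\eps$.
\end{theorem}

This theorem does not assert a convergence rate for end-to-end training. We also show that both parameters of Theorem~\ref{thm:moment} have the right dependence on $\eps$ for ReLU.

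\begin{theorem}\label{thm:tight}
Let $f(x)=\max(x_1,0)$ on $\R^2$ and $F(x)=x_2$. For every integer $D\ge1$ there is an input distribution with
$$\loss(F)\ge64^{-4D}/9,\qquad \Gamma_D(F)=0,\qquad \n{\Gamma_\infty(F)}_{\rm F}\le64^{-D^2}.$$
Hence Theorem~\ref{thm:moment} requires $n=\Omega(\log(1/\eps))$ and $\Lambda=\exp(\Omega(\log^2(1/\eps)))$, even for $B=2$.
\end{theorem}

This is a lower bound for the moment criterion, not for all algorithms. Both proofs are in Appendix~\ref{app:land}.

\section{Conclusion}

If quasi-polynomial time is allowed, a well-conditioned output layer is enough to learn a two-layer network with any of the activations in Table~\ref{tab:units}. Symmetric inputs, a non-degenerate first layer and independent noise are all unnecessary, and gradient steps on the ordinary squared loss suffice.

Three questions remain. Can Theorem~\ref{thm:inf1} be made polynomial for smooth activations or input-dependent noise? Does Theorem~\ref{thm:inf2} hold for smooth gates? Finally, our exponent $c(r)$ is doubly exponential in $r$, and we do not know how fast it has to grow.

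\appendix

\section{Detectors for a Single Neuron}\label{app:gate}

We treat $\tau,u_0,u_1$ as free variables and work on a box. The proof uses three general lemmas from Appendix~\ref{app:tools}.

\begin{lemma}\label{lem:box}
Let $M\ge2$, $L=\log(M/\eps)$ and $R=(1-\Phi(\tau))u_0+\Phi(\tau)u_1$. Let $\Omega=[-M,M]^3$, restricted for the step gate to the points with $|u_1-u_0|\le M|\tau|$. There is a polynomial $p(\tau,u_0,u_1)$ with $Rp\ge R^2-\eps$ on $\Omega$, $\deg p=O(L^{c-1})$ and $\log\n p_M=O(L^c)$, where $c$ is as in Lemma~\ref{lem:gate}.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Choose $M_0=B^{O(1)}$ with $M_0\ge B$ that bounds $\n\tau_B$, $\n{\ell_0}_B$, $\n{\ell_1}_B$ and, for the step gate, $\n{(\ell_1-\ell_0)/\tau}_B$. Then $|\sigma|\le M_0$ on $[-B,B]^2$. Put $G=M_0^3/\eps^2$. Apply Lemma~\ref{lem:box} with $M=2G$ and error $\eps/2$, and substitute $u_j=\ell_j-g$. The result satisfies~\eqref{eq:det} with error $\eps/2$ for $|g|\le G$, and it has the required degree and norm. Lemma~\ref{lem:extend} extends it to all $g$.
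\end{proof}

The rest of this section proves Lemma~\ref{lem:box}. Put $\kappa=\eps/(4M)$ and
$$Z=\{\zeta\in\Omega:\ |R|\ge\kappa,\ |u_0u_1|\ge\kappa\}.$$
It suffices to find a polynomial $q$, of the stated degree and norm, with
\begin{equation}\label{eq:goal}
Rq\ge|R|\ \text{ on }Z,\qquad Rq\ge-\kappa^2/M^2\ \text{ on }\Omega .
\end{equation}
To see this, let $p=u_0+u_1+(M^2/\kappa)q$. On $Z$, inequality~\eqref{eq:linear} gives $Rp\ge R^2-M^2+M^2$. If $|u_0u_1|<\kappa$, it gives $Rp\ge R^2-2\kappa$. If $|R|<\kappa$, then $Rp\ge-2M\kappa-\kappa\ge R^2-4M\kappa$.

\subsection{The Step Gate}

Let $H=(u_0u_1/\kappa)^2$, so $H\ge1$ on $Z$. If $H\ge\kappa^2$, then $|u_0|$ and $|u_1|$ are both at least $\delta:=\kappa^2/M$. Since $R\in\{u_0,u_1\}$, we then have $|R|\ge\delta$. Define
$$\mu=\max\{\min(\tau,u_1),\ \min(-\tau,u_0),\ \min(u_0,u_1)\}.$$
We claim that if $|R|\ge\delta$, then $\mu$ has the sign of $R$ and $|\mu|\ge\delta/(2M)$.

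If $|\tau|\le\delta/(2M)$, then $|u_1-u_0|\le\delta/2$. Both $u_j$ have the sign of $R$ and magnitude at least $\delta/2$, and the claim follows. If $\tau>\delta/(2M)$, then $R=u_1$. When $R>0$ the first minimum is at least $\delta/(2M)$, and when $R<0$ all three are at most $-\delta/(2M)$. The case $\tau<-\delta/(2M)$ is symmetric.

Lemma~\ref{lem:sign} now gives $S$ with $RS\ge|R|$ wherever $H\ge\kappa^2$. It has $\deg S=O(L)$ and $\log\n S_M=O(L^2)$. Lemma~\ref{lem:power} with $\theta=\kappa^2$ gives~\eqref{eq:goal} for $q=H^aS$ and some $a=O(L)$. Thus $\deg q=O(L)$ and $\log\n q_M=O(L^2)$.

\subsection{The Logistic and Normal Gates}

Let $\rho=|\tau|$ for the logistic gate and $\rho=\tau^2/2$ for the normal gate. In both cases $\rho^2$ is a polynomial, and
\begin{equation}\label{eq:tail}
\min(\Phi(\tau),1-\Phi(\tau))\le e^{-\rho}.
\end{equation}

\paragraph{Taylor expansion}
There is a weight $w(\tau)\ge1$ with the following property. For every integer $D\ge1$ there is a polynomial $N_D$ of degree at most $2D$, with $\n{N_D}_{2M}\le M^{O(D)}$, such that
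\begin{equation}\label{eq:taylor}
|N_D-wR|\ \le\ 2Me^{\rho}\frac{\rho^D}{D!}\ \le\ 2M\,2^{-D}e^{3\rho}\qquad\text{on }[-2M,2M]^3 .
\end{equation}
The second inequality is just $(2\rho)^D/D!\le e^{2\rho}$.

For the logistic gate take $w=1+e^\tau$. Then $wR=u_0+e^\tau u_1$, and we keep the first $D$ terms of the series for $e^\tau$. For the normal gate take $w=1$ and write
$$R=u_0+(u_1-u_0)\Big(\frac12+\frac1{\sqrt{2\pi}}\int_0^\tau e^{-z^2/2}\,dz\Big).$$
Keeping the first $D$ terms of the exponential series changes the integrand by at most $\rho^D/D!$. Since $4|\tau|/\sqrt{2\pi}\le2e^\rho$, this gives~\eqref{eq:taylor}.

\paragraph{The separator}
For positive integers $K$ and $D$ define the nonnegative polynomial
$$H=\Big(\frac{u_0u_1}{\kappa}\Big)^6\Big(\frac{2N_D}{\kappa}\Big)^2+\Big(\frac{u_0u_1}{\kappa}\Big)^2\Big(\frac\rho K\Big)^{2K}.$$
Take a point of $[-2M,2M]^3$ with $R=0$. There $u_0=-\Phi(\tau)(u_1-u_0)$ and $u_1=(1-\Phi(\tau))(u_1-u_0)$. So~\eqref{eq:tail} gives $|u_0u_1|\le16M^2e^{-\rho}$. By~\eqref{eq:taylor} and the inequality $e^{-\rho}(\rho/K)^K\le e^{-K}$, at this point
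$$H\le\Big(\frac{16M^2}\kappa\Big)^6\Big(\frac{4M}\kappa\Big)^24^{-D}+\Big(\frac{16M^2}\kappa\Big)^2e^{-2K}.$$
The right side does not depend on $\tau$. Choose $K=O(L)$ so that its second term is at most $1/8$. Then choose $D=O(L)$ so that its first term is at most $1/8$ and $2M2^{-D}e^{3K}\le\kappa/2$. Now $H\le1/4$ wherever $R=0$. Also $\deg H=O(L)$ and $\log\n H_{2M}=O(L^2)$.

Next, $H\ge1$ on $Z$. If $\rho\ge K$, the second summand of $H$ is at least $1$. If $\rho\le K$, then~\eqref{eq:taylor} gives $|N_D|\ge\kappa/2$, so the first summand is at least $1$.

Finally, take any point of $\Omega$. The shifted point $(\tau,u_0-R,u_1-R)$ lies in $[-2M,2M]^3$ and has residual zero. The derivative bound gives $H\le1/4+2\deg(H)\n H_{2M}|R|$ at the original point. Therefore, on $\Omega$,
\begin{equation}\label{eq:margin}
H\ge\tfrac12\ \Longrightarrow\ |R|\ge\delta,\qquad \delta:=\frac1{8\deg(H)\n H_{2M}}=e^{-O(L^2)} .
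\end{equation}

\paragraph{The sign polynomial}
With $H$ and $\delta$ now fixed, let $K'\ge2$ be the least integer such that $2Me^{-\rho}\le\delta/2$ whenever $|\tau|\ge K'-1$. On $|\tau|\le K'+3$ we have $\rho=O(L^2)$. By~\eqref{eq:taylor}, some $D'=O(L^2)$ makes $|N_{D'}-wR|\le\delta/2$ there. Define
$$\mu=\max\big\{\min(\tau-K',\,u_1),\ \ \min(-\tau-K',\,u_0),\ \ \min((K'+2)^2-\tau^2,\,N_{D'})\big\}.$$
In each minimum, call the first entry its \emph{guard} and the second its \emph{value}. At every point at least one guard is $\ge1$.

Suppose $|R|\ge\delta$. If a guard exceeds $-1$, then its value has the sign of $R$ and magnitude at least $\delta/2$. For the first two minima this holds because~\eqref{eq:tail} puts the value within $\delta/2$ of $R$. For the third it holds by the choice of $D'$. It follows that $\mu\ge\delta/2$ when $R\ge\delta$, and $\mu\le-\delta/2$ when $R\le-\delta$.

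The six polynomials in $\mu$ have degree $O(L^2)$ and norm $e^{O(L^3)}$. Lemma~\ref{lem:sign} gives $S$ with $\deg S=O(L^5)$ and $\log\n S_M=O(L^6)$. By~\eqref{eq:margin}, $RS\ge|R|$ wherever $H\ge1/2$. Lemma~\ref{lem:power} with $\theta=1/2$ gives~\eqref{eq:goal} for $q=H^aS$ and some $a=O(L^6)$. Thus $\deg q=O(L^7)$ and $\log\n q_M=O(L^8)$. This proves Lemma~\ref{lem:box}. \qed

\section{Fewer Outputs than Hidden Units}\label{app:corank}

With more than two linear pieces, the linear test no longer covers the region where the separator is small. We replace it by an induction on the set of pieces that are far from zero.

\begin{lemma}\label{lem:maxmin}
Let $R(u)$ be a maximum of minima of the coordinates of $u\in[-M,M]^N$, where $N$ is a constant and $M\ge2$. For every $I\subseteq\{1,\dots,N\}$ and every $\eps$ there is a polynomial $p_{I,\eps}$ such that, on the box,
$$R\,p_{I,\eps}\ \ge\ |R|\cdot\mathbf 1\big[\,|u_j|\ge\eps\text{ for all }j\in I\,\big]-\eps .$$
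Both $\deg p_{I,\eps}$ and $\log\n{p_{I,\eps}}_M$ are bounded by a polynomial in $\log(M/\eps)$ that depends only on $N$.
\end{lemma}

\begin{proof}
We use downward induction on $|I|$. Write $\chi$ for the indicator in the statement and $L=\log(M/\eps)$. Let $R_I$ be $R$ with the coordinates outside $I$ set to zero, and let $H=\prod_{j\in I}(u_j/\eps)^2$. Note that $\chi=1$ implies $H\ge1$.

If $H\ge1/2$, then $|u_j|\ge\delta:=(\eps/M)^N/2$ for all $j\in I$, so either $R_I=0$ or $|R_I|\ge\delta$. Lemmas~\ref{lem:sign} and~\ref{lem:power}, applied to $R_I$, give a polynomial $q$ with
$$|q|\le\eps/(2M)\ \text{ where }H<1/2,\qquad R_I\,q\ge\chi|R_I|\ \text{ where }H\ge1/2 .$$
Its degree and $\log\n q_M$ are $O(L^3)$. Put $Q=1+\n q_M$ and $\eps'=\min\{\delta,\eps/(2NQ)\}$, and define
$$p_{I,\eps}=q+Q\sum_{j\notin I}p_{I\cup\{j\},\eps'} .$$
The sum is empty when $|I|=N$, which starts the induction. Its contribution to $Rp_{I,\eps}$ is always at least $-QN\eps'\ge-\eps/2$. There are three cases.
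\begin{enumerate}
\item $H<1/2$. Then $\chi=0$ and $Rq\ge-\eps/2$.
\item $H\ge1/2$ and $|u_j|<\eps'$ for all $j\notin I$. Then $|R-R_I|\le\eps'$, so $Rq\ge\chi|R|-Q\eps'\ge\chi|R|-\eps/2$.
\item $H\ge1/2$ and $|u_j|\ge\eps'$ for some $j\notin I$. Then all coordinates in $I\cup\{j\}$ have magnitude at least $\eps'$. The sum contributes at least $Q|R|-\eps/2$, while $Rq\ge-(Q-1)|R|$.
\end{enumerate}
In each case $Rp_{I,\eps}\ge\chi|R|-\eps$. The size bounds follow because $\log(M/\eps')=O(L^3)$ and the recursion has depth at most $N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
Let $U$ range over subsets of $\{j:\gamma_j>0\}$ and $U'$ over subsets of the remaining indices. Then
$$\sigma(t)-g=\max_U\min_{U'}\Big(\sum_{j\in U\cup U'}\gamma_jt_j-g\Big),$$
which involves $N=2^{r+1}$ linear forms. Put $M_0=(r+1)B$, $G=M_0^3/\eps^2$ and $M=2G$. Substitute the forms into $M\,p_{\emptyset,\eps/(2M)}$. Since $M|R|\ge R^2$, the result satisfies~\eqref{eq:det} with error $\eps/2$ for $|g|\le G$. Lemma~\ref{lem:extend} extends it to all $g$.
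\end{proof}

\section{Proofs for Section~\ref{sec:land}}\label{app:land}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
We use the standard adjoint equation and conservation law of optimal control. Let $D_s(x)$ be the Jacobian of $F\mapsto V_s\phi_n(x,F)$ at $F_s(x)$. Define $a_s(x)$ by $\partial_sa_s=-D_s^\top a_s$ and $a_1=f-F_1$. Put
$$Y_s=\E\big[a_s(x)\,\phi_n(x,F_s(x))^\top\big],\qquad\text{so that }Y_1=\Gamma_n(F_1).$$
If $V$ is perturbed in a continuous direction $U$, the variation $\Delta_s$ of $F_s$ solves $\partial_s\Delta_s=D_s\Delta_s+U_s\phi_n$ with $\Delta_0=0$. Hence $\partial_s\inner{a_s}{\Delta_s}=\inner{a_s}{U_s\phi_n}$, and the derivative of $J$ is $2\int_0^1\inner{\lambda V_s-Y_s}{U_s}\,ds$. At a stationary point, continuity gives $Y_s=\lambda V_s$ for all $s$.

Using $V_s\phi_n=\partial_sF_s$, we compute
$$\inner{V_s}{\partial_sY_s}=\E\big[\inner{\partial_sa_s}{\partial_sF_s}+\inner{a_s}{D_s\,\partial_sF_s}\big]=0 .$$
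So $\n{Y_s}_{\rm F}$ is constant in $s$, and
$$\n{\Gamma_n(F_1)}_{\rm F}^2=\lambda^2\int_0^1\n{V_s}_{\rm F}^2\,ds\le\lambda J(V)\le\eps^2/\Lambda^2 .$$
Theorem~\ref{thm:moment} gives the result.
\end{proof}

The next proof rests on a logarithmic lower bound for the threshold degree of an intersection of two halfspaces. That bound is due to \citet{sherstov}, and we include a direct argument.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Consider the grid of points $(u,v)=(\pm64^i,\pm64^j)$ with $0\le i,j\le D$. We claim that no polynomial $p=\sum c_{ij}u^iv^j$ of degree at most $D$ satisfies $\max(u,v)\,p>0$ on the whole grid.

Given $p\ne0$, choose $(i,j)$ to maximize $|c_{ij}|8^{i^2+j^2}$. At the four points $(\pm64^i,\pm64^j)$, the $(i',j')$ term of $p$ is at most $8^{-(i-i')^2-(j-j')^2}$ times the $(i,j)$ term in magnitude. Since $(\sum_{l\in\mathbb Z}8^{-l^2})^2<2$, the sign of $p$ at these points is that of $c_{ij}u^iv^j$. So $p$ is negative at an even number of them, whereas $\max(u,v)$ is negative at exactly one. This proves the claim.

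By the separating hyperplane theorem, some distribution on the grid has $\E[\max(u,v)\,p]=0$ for all $p$ of degree at most $D$. Put $\delta=64^{-2D}/3$ and $x=\delta(u-v,-v)$. Then $f(x)-F(x)=\delta\max(u,v)$, which gives $\loss(F)\ge\delta^2$ and $\Gamma_D(F)=0$. Moreover $\n{(x,F(x))}\le64^{-D}$ and $|f-F|\le1$, so
$$\n{\Gamma_\infty(F)}_{\rm F}^2\le\sum_{j>D}64^{-2Dj}/j!\le64^{-2D^2}.$$
For the last assertion, take the largest $D$ with $\delta^2\ge2\eps$.
\end{proof}

\section{Tools}\label{app:tools}

\subsection{Sign Polynomials}

The following is the construction of \citet{newman} and \citet{brs}, with the bounds that we need.

\begin{lemma}\label{lem:sign}
Let $\mu=\max_i\min_jq_{ij}$ involve a constant number $N$ of polynomials, each with degree at most $n_0$ and $\n{q_{ij}}_M\le Q$, where $Q\ge2$. Let $0<\delta\le1/2$. There is a polynomial $S$ such that, on the box of radius $M$, $S\ge1$ where $\mu\ge\delta$ and $S\le-1$ where $\mu\le-\delta$. It has $\deg S=O(n_0\log(Q/\delta))$ and $\log\n S_M=O(\log^2(Q/\delta))$.
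\end{lemma}

\begin{proof}
Fix an integer $b$ with $9^b\ge4N$, and let
$$P(z)=\prod_{l=0}^{\lceil\log_2(Q/\delta)\rceil}\Big(1+\frac z{2^l\delta}\Big)^{2b},\qquad \psi(z)=\frac{P(z)}{P(z)+P(-z)}\in[0,1].$$
The denominator is at least $1$. For $z\in[\delta,Q]$, no factor of $P(-z)$ exceeds the corresponding factor of $P(z)$. Some $2^l\delta$ lies in $[z,2z]$, and for that factor the ratio is at most $9^{-b}$. Hence $\psi\ge1-1/(4N)$ on $[\delta,Q]$ and $\psi\le1/(4N)$ on $[-Q,-\delta]$.

It follows that $\sum_i\prod_j\psi(q_{ij})$ is at least $3/4$ where $\mu\ge\delta$ and at most $1/4$ where $\mu\le-\delta$. Take
$$S=\Big(4\sum_i\prod_j\psi(q_{ij})-2\Big)\prod_{i,j}\big(P(q_{ij})+P(-q_{ij})\big).$$
This is a polynomial, and the bounds follow from $\n{P(\pm q_{ij})}_M\le(1+Q/\delta)^{\deg P}$.
\end{proof}

\subsection{Powers of a Separator}

\begin{lemma}\label{lem:power}
Let $|R|\le M$ on a subset $\Omega$ of the box of radius $M$. Let $H\ge0$ and $S$ be polynomials such that $RS\ge|R|$ at all points of $\Omega$ with $H\ge\theta$, where $0<\theta<1$. Let $\beta>0$, and let $a$ be a positive integer with $\theta^aM\n S_M\le\beta$. Then on $\Omega$ the polynomial $q=H^aS$ satisfies
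$$|q|\le\beta/M\ \text{ where }H<\theta,\qquad Rq\ge0\ \text{ where }H\ge\theta,\qquad Rq\ge|R|\ \text{ where }H\ge1 .$$
In particular $Rq\ge-\beta$ on $\Omega$.
\end{lemma}

\begin{proof}
Where $H<\theta$ we have $|q|\le\theta^a\n S_M$. Elsewhere $Rq\ge H^a|R|$.
\end{proof}

\subsection{Unbounded Guesses}

\begin{lemma}\label{lem:extend}
Let $|\sigma|\le M_0$ on $[-B,B]^q$, where $M_0\ge B$. Put $X=M_0/\eps$ and $G=M_0X^2$. Suppose $p$ has degree at most $n$, with $n\ge1$, and satisfies~\eqref{eq:det} with error $\eps/2$ for $|g|\le G$. Then $\sigma$ has an $\eps$-detector $p'$ with $\n{p'}_B\le\n p_B+1$ and
$$\deg p'=O\big(n+\log(2+\n p_B)/\log X\big).$$
\end{lemma}

\begin{proof}
Let $a\ge\max(n,3)$ be the least odd integer with $X^a\ge\n p_G+2G$, and put $p'=p-(g/(M_0X))^a$. The degree bound holds because $G\le X^3$ and $\n p_G\le X^{3n}\n p_B$.

Write $R=\sigma(t)-g$. If $|g|\le M_0$, the new term changes $Rp$ by at most $2M_0X^{-3}\le\eps/2$. If $|g|>M_0$, the new term has the sign of $R$, which settles the range $|g|\le G$. If $|g|=\gamma G$ with $\gamma>1$, its magnitude is
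$$X^a\gamma^a\ge\gamma^n\n p_G+2\gamma G\ge|p|+|R|,$$
so $Rp'\ge R^2$.
\end{proof}

\end{document}
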